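# Coincidence of approximate and limiting subdifferentials of nonadditive functionals on $L^1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L^1(T,\mathbf R^n)$ be separable, over an atomless probability space. The limiting and approximate subdifferentials of a Lipschitz integral functional on this space are known to agree everywhere exactly when the integrand is convex. We determine what replaces convexity for nonadditive functionals whose increments are dominated, on each ball, by a compact family of Lipschitz integral functionals. For such a function, the two subdifferentials agree everywhere if and only if it is weakly sequentially lower semicontinuous. It is Fréchet differentiable outside a Haar null set if and only if it is weakly sequentially continuous. The class includes costs of Lipschitz control systems and double integrals with Lipschitz kernels. For any lower semicontinuous law invariant function, we prove that the limiting subdifferential and Ioffe's $G$-subdifferential agree everywhere if and only if the function is nondecreasing for the convex order.

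**Key Words.** Limiting subdifferential, Approximate subdifferential, Weak lower semicontinuity, Law invariance, Convex order, Double integral.

**AMS subject classification.** 49J52, 49J45, 46G05, 60E15.

## 1 Introduction

Many costs in control and stochastic optimization are built from integral functionals
$$I_f(x)=\int_T f(t,x(t))\,d\mu,\qquad x\in L^1(T,\mathbf R^n),$$
without being of this form. Examples are a minimum of several integrals, the terminal cost of a control system, an interaction energy, and a risk measure. This paper compares the limiting (Mordukhovich) subdifferential $\partial_L$ and the approximate (Ioffe) subdifferential $\partial_A$ of such functions, for an atomless probability $\mu$ with $L^1$ separable.

On $L^p$ with $1<p<\infty$, the two subdifferentials agree for all locally Lipschitz functions, by a theorem of Mordukhovich and Shao [18]. On $L^1$ they do not. Chieu [2] proved that the limiting subgradients of $I_f$ are Fenchel subgradients. Jourani and Thibault [13, Theorem 4.4] deduced that, for Lipschitz $I_f$, the equality $\partial_LI_f=\partial_AI_f$ holds on a dense set if and only if almost every $f(t,\cdot)$ is convex. Later exact formulas, due to Giner and Penot [9], Mehlitz and Wachsmuth [16] and Evgeniev [6], also concern integral functionals or decomposable sets.

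Without additivity, convexity cannot be the criterion: both subdifferentials agree for $x\mapsto\min\{\|x\|,1\}$. *Which property of a functional does their coincidence really express?* To our knowledge this question has not been considered.

We answer it for the functions $F$ which satisfy, on each ball,
$$F(y)-F(z)\le\sup_{f\in\mathcal K}\,[I_f(y)-I_f(z)],\tag{1}$$
where $\mathcal K$ is an equi-Lipschitz family of integrands, precompact for uniform convergence of $I_f$ on the unit ball. For these functions, Theorem 5.1 gives
$$\partial_LF=\partial_AF\ \text{ everywhere}\iff F\ \text{ is weakly sequentially lower semicontinuous.}$$
Weak lower semicontinuity is even forced by the Fermat rule for $\partial_L$ under convex perturbations. Thus, in this class, the limiting subdifferential provides optimality conditions precisely for the functions that satisfy the semicontinuity hypothesis of the direct method. Theorem 5.2 is the two-sided counterpart: Fréchet differentiability outside a Haar null set is equivalent to weak sequential continuity. For lower semicontinuous law invariant functions, Theorem 6.1 characterizes coincidence with no Lipschitz or compactness assumption, using Ioffe's $G$-subdifferential.

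Several ingredients are classical. The combination of needle variations, Lyapunov's theorem and separation comes from the maximum principle [12]. For differentiable functions, the passage from pseudomonotonicity of the derivative to weak lower semicontinuity is well known [26, Proposition 41.8]. What we add at this point is that, under (1), the limiting subdifferential is *automatically* pseudomonotone. Smooth relatives of Theorem 6.1 are the Schur–Ostrowski criterion [15] and Machina's characterization of risk aversion [14].

Section 2 collects notation and known facts, and Section 3 introduces the class of functions. Section 4 shows that their limiting subgradients satisfy global inequalities. Section 5 contains the main theorems and three examples delimiting them. Sections 6 and 7 treat law invariant functions and double integrals.

## 2 Background

Let $E$ be a separable Banach space and $F:E\to\mathbf R\cup\{+\infty\}$ a proper lower semicontinuous (lsc) function. For $x\in\operatorname{Dom}F$ put
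$$\hat\partial_\varepsilon F(x)=\Big\{x^*\in E^*:\ \liminf_{h\to0}\frac{F(x+h)-F(x)-\langle x^*,h\rangle}{\|h\|}\ge-\varepsilon\Big\}.$$
The set $\partial_LF(x)$ consists of the weak-star limits of *sequences* $x_j^*\in\hat\partial_{\varepsilon_j}F(x_j)$ with $x_j\to x$, $F(x_j)\to F(x)$ and $\varepsilon_j\downarrow0$. We write $\partial_C$ for the Clarke subdifferential. The Fenchel subdifferential is denoted by $\partial^{\rm Fen}$, or by $\partial$ for convex functions.

Suppose that $F$ is locally Lipschitz. Then $x^*\in\partial_AF(x)$ means that, for each finite dimensional subspace $L$, $x^*$ is the weak-star limit of a *net* of Dini subgradients, at points $z\to x$, of the restrictions of $F$ to $z+L$. Dini and Fréchet subgradients agree in finite dimension. Hence, for all $L$ and $\varepsilon>0$, there are $z$ with $\|z-x\|<\varepsilon$ and $\rho\in\,]0,\varepsilon[$ such that
$$F(z+h)\ge F(z)+\langle x^*,h\rangle-\varepsilon\|h\|\qquad\forall h\in L,\ \|h\|\le\rho.\tag{2}$$

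We use the following facts about locally Lipschitz functions.

- **(F1)** One has $\partial_LF\subset\partial_AF\subset\partial_CF$. The set $\partial_AF(x)$ is nonempty. It contains the Gâteaux derivative $\nabla F(x)$ when this exists, and it contains $0$ at a local minimizer. Moreover $\partial_A$ obeys the sum rule and reduces to $\partial$ for convex functions [10, 11].
- **(F2)** $F$ is Gâteaux differentiable outside a Haar null set [3]. If $N$ is any Haar null set containing the exceptional points, then $\partial_CF(x)$ is the weak-star closed convex hull of the weak-star limits of sequences $\nabla F(x_k)$ with $x_k\to x$, $x_k\notin N$ [22].
- **(F3)** The graph of $\partial_LF$ is sequentially closed for the norm $\times$ weak-star topology, and its domain is closed. This follows by a diagonal argument, since $\varepsilon$-subgradients are locally bounded and bounded subsets of $E^*$ are weak-star metrizable.

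For general lsc $F$, let $D$ be the distance to $\operatorname{epi}F$ for the sum norm of $E\times\mathbf R$. Then
$$\begin{aligned}\partial_GF(x)&=\{x^*:\ (x^*,-1)\in\mathbf R_+\partial_AD(x,F(x))\},\\ \partial_LF(x)&=\{x^*:\ (x^*,-1)\in\mathbf R_+\partial_LD(x,F(x))\}.\end{aligned}\tag{3}$$
The first line defines the $G$-subdifferential as in [13]; it equals $\partial_AF$ for locally Lipschitz $F$ [11]. For the second line see [23] and [17, Theorems 1.89 and 1.97].

- **(F4)** If $g$ is convex and Lipschitz and $F+g$ has a local minimum at $y\in\operatorname{Dom}F$, then $0\in\partial_GF(y)+\partial g(y)$. Indeed, by exact penalization, $(y,F(y))$ locally minimizes $g(w)+r+CD(w,r)$ for large $C$, and (F1) applies.

Throughout, $(T,\mathcal T,\mu)$ is a complete *atomless* probability space such that $X:=L^1(T,\mathbf R^n)$ is separable. The closed ball of $X$ with center $0$ and positive integer radius $r$ is denoted by $B_r$.

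## 3 Functions dominated by integral functionals

Let $\mathcal L_\gamma$ be the set of measurable integrands $f$ such that $f(t,0)=0$ and $f(t,\cdot)$ is $\gamma$-Lipschitz. Integrands which agree for almost all $t$ are identified. Put
$$q(f)=\sup_{\|y\|\le1}|I_f(y)|,\qquad p_r(f)=\int_T\max_{|u|\le r}|f(t,u)|\,d\mu .$$
On linear integrands, $q$ is the norm of $L^\infty$. The topology defined by the seminorms $p_r$ will be called the $p$-topology. We have
$$\sup_{B_r}|I_f|\le r\,q(f),\qquad p_r(f)\le2r\,q(f).\tag{4}$$
For the first inequality, split $y\in B_r$ into $r$ disjointly supported pieces of norm at most one. For the second, apply the first to measurable maximizers of $\pm f(t,\cdot)$ over $\{|u|\le r\}$. Also, for $f,f'\in\mathcal L_\gamma$,
$$\int_T|f(t,y(t))-f'(t,y(t))|\,d\mu\le p_r(f-f')+2\gamma\int_{\{|y|>r\}}|y|\,d\mu.\tag{5}$$

**Definition 3.1** *A set $\mathcal K\subset\mathcal L_\gamma$ dominates $F:X\to\mathbf R$ on $B$ if (1) holds for all $y,z\in B$. We say that $F$ is compactly dominated, and write $F\in\mathcal D$, if on each $B_r$ it is dominated by a $q$-precompact subset of some $\mathcal L_\gamma$. The larger class $\mathcal D_p$ is defined in the same way with $p$-precompact sets.*

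These functions are Lipschitz on bounded sets. The set $\mathcal L_\gamma$ is convex and complete for the $p$-topology, so the $p$-closed convex hull of a $p$-precompact subset is $p$-compact. By (5), closed $q$-balls in $\mathcal L_\gamma$ are $p$-closed, so this hull is $q$-precompact whenever the subset is. *We may therefore take the dominating sets convex and $p$-compact.*

**Example 3.1** (Superpositions) A Lipschitz integral functional has a Lipschitz integrand ([8], [13, Theorem 4.1]), so it belongs to $\mathcal D$. If $F_1,\dots,F_m\in\mathcal D$ are dominated on $B_r$ by $\mathcal K_1,\dots,\mathcal K_m$, and $\phi$ is locally Lipschitz on $\mathbf R^m$, then $\phi(F_1,\dots,F_m)$ is dominated there by a multiple of $\bigcup_i(\mathcal K_i\cup-\mathcal K_i)$. Thus $\mathcal D$ is stable under linear combinations, products, maxima and minima.

**Example 3.2** (Control systems) Let $T=[0,1]$. Let $g(t,\xi,u)\in\mathbf R^d$ be measurable in $t$ and $\gamma$-Lipschitz in $\xi$ and in $u$, with $g(\cdot,0,0)$ integrable. Let $\xi_x$ solve $\dot\xi=g(t,\xi,x(t))$, $\xi(0)=\xi_0$. *If $\ell$ is locally Lipschitz, then $F(x)=\ell(\xi_x(1))$ belongs to $\mathcal D$.* A Lipschitz running cost can be included as an additional state.

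Indeed, $\Xi=\{\xi_x:x\in B_r\}$ is bounded in $W^{1,1}$, hence precompact in $L^1$. For $y,z\in B_r$ put
$$w(t)=\int_0^t[g(s,\xi_z(s),y(s))-g(s,\xi_z(s),z(s))]\,ds.$$
Gronwall's lemma and integration by parts give
$$|F(y)-F(z)|\le C\Big(|w(1)|+\int_0^1|w|\,dt\Big)=C\max_{\pi}\int_0^1\langle\pi,\dot w\rangle\,dt,$$
where $\pi$ runs over the $1$-Lipschitz arcs with $|\pi(1)|\le1$. So $F$ is dominated on $B_r$ by the integrands $Cf_{\pi,\xi}$, where $\xi\in\Xi$ and
$$f_{\pi,\xi}(t,u)=\langle\pi(t),g(t,\xi(t),u)-g(t,\xi(t),0)\rangle.$$
They form a $q$-precompact set, because $q(f_{\pi,\xi}-f_{\pi',\xi'})\le\gamma\|\pi-\pi'\|_\infty+4\gamma\|\xi-\xi'\|_1$.

**Example 3.3** (Double integrals) Let $h(s,t,u,v)=h(t,s,v,u)$ be measurable and $\gamma$-Lipschitz in $u$ and in $v$, with $h(\cdot,\cdot,0,0)$ integrable. Put
$$J(x)=\iint h(s,t,x(s),x(t))\,d\mu\,d\mu,\qquad f_x(s,u)=\int_T[h(s,t,u,x(t))-h(s,t,0,x(t))]\,d\mu(t).$$
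Then $f_x\in\mathcal L_\gamma$. The symmetry and the Lipschitz property of $h$ give
$$J(y)-J(z)=I_{f_y+f_z}(y)-I_{f_y+f_z}(z),\tag{6}$$
$$|f_y(s,u)-f_x(s,u)|\le2\gamma\int_T\min\{|u|,|y(t)-x(t)|\}\,d\mu(t).\tag{7}$$

*The functional $J$ belongs to $\mathcal D$.* By (6), it suffices to show that $\{f_x:x\in B_r\}$ is $q$-precompact. We have
$$I_{f_x}(y)-I_{f_0}(y)=\iint k(s,t,y(s),x(t))\,d\mu\,d\mu,$$
where $k=h(u,v)-h(u,0)-h(0,v)+h(0,0)$ satisfies $|k|\le2\gamma\min\{|u|,|v|\}$. For $y\in B_1$ and $x\in B_r$, the set where $|y(s)|>M$ or $|x(t)|>M$ contributes at most $4\gamma r/M$. On $\{|u|,|v|\le M\}$, the kernel $k$ is an integrable function of $(s,t)$ with values in a space of continuous functions. It is therefore approximable in mean by finite sums $\sum a_i(s,u)b_i(t,v)$ with bounded measurable factors. Hence $I_{f_x}(y)$ is a uniform limit on $B_1\times B_r$ of finite sums $\sum\alpha_i(y)\beta_i(x)$ with bounded factors, which proves the claim.

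## 4 The global character of limiting subgradients

The first theorem extends Chieu's formula for Lipschitz integrands, which is the case $\mathcal K=\{f\}$. That formula is itself a form of Giner's theorem on local minimizers [7].

**Theorem 4.1** *Let a convex $p$-compact set $\mathcal K\subset\mathcal L_\gamma$ dominate $F$ on a neighborhood of $x$. Then for every $x^*\in\partial_LF(x)$ there is $f\in\mathcal K$ such that*
$$x^*(t)\in\partial^{\rm Fen}f(t,\cdot)(x(t))\quad\text{for a.e. }t\in T.$$

Two standard lemmas prepare the proof.

**Lemma 4.1** *Let $y_0,\dots,y_m\in X$, and let $\alpha_0,\dots,\alpha_m\ge0$ have sum one. There is a sequence $(z_k)$, called a mixing sequence, such that*

*(i) $z_k\to\sum\alpha_iy_i$ weakly;*

*(ii) $\|z_k-x\|\to\sum\alpha_i\|y_i-x\|$ for each $x\in X$;*

*(iii) $I_f(z_k)\to\sum\alpha_iI_f(y_i)$, uniformly for $f$ in any $p$-precompact subset $\mathcal K$ of $\mathcal L_\gamma$.*

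**Proof.** Let $(e_l)$ be dense in $L^1(T,\mathbf R)$. Lyapunov's theorem provides partitions $(A_i^k)_i$ of $T$ with $\int_{A_i^k}e_l=\alpha_i\int_Te_l$ for $l\le k$. Then $\int_{A_i^k}e\to\alpha_i\int_Te$, uniformly for $e$ in precompact subsets of $L^1(T,\mathbf R)$. Take $z_k=\sum_i\mathbf 1_{A_i^k}y_i$, and note that $\{f(\cdot,y_i(\cdot)):f\in\mathcal K\}$ is precompact by (5). ■

**Lemma 4.2** *Let $\Theta$ be a family of continuous affine functions on a compact convex set $\mathcal K$. If every convex combination of members of $\Theta$ has a nonnegative maximum, then all members of $\Theta$ are nonnegative at some common point of $\mathcal K$.*

**Proof.** By compactness we may assume $\Theta=\{\theta_1,\dots,\theta_m\}$. If the compact convex set $(\theta_1,\dots,\theta_m)(\mathcal K)$ missed $\mathbf R_+^m$, strict separation would give a convex combination with negative maximum. ■

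The next lemma will also serve in Section 6.

**Lemma 4.3** *Let $\mathcal K\subset\mathcal L_\gamma$ be convex and $p$-compact. Let $x_j\to x$, $x_j^*\to x^*$ weak-star, and $\varepsilon_j\to0$. Suppose that, for each $j$ and all $z$ in some neighborhood of $x_j$,*
$$\langle x_j^*,z-x_j\rangle\le\max_{f\in\mathcal K}[I_f(z)-I_f(x_j)]+\varepsilon_j\|z-x_j\|.\tag{8}$$
*Then the conclusion of Theorem 4.1 holds for $x^*$.*

**Proof.** Fix $y_1,\dots,y_m\in X$, convex weights $\alpha_i$, and an index $j$. Let $(z_k)$ be a mixing sequence for $x_j,y_1,\dots,y_m$ with weights $1-s,s\alpha_1,\dots,s\alpha_m$. For small $s>0$, Lemma 4.1(ii) shows that (8) applies to $z_k$ for large $k$. Letting $k\to\infty$ and dividing by $s$, we obtain
$$\sum_i\alpha_i\langle x_j^*,y_i-x_j\rangle\le\max_{f\in\mathcal K}\sum_i\alpha_i[I_f(y_i)-I_f(x_j)]+\varepsilon_j\sum_i\alpha_i\|y_i-x_j\|.$$
Now let $j\to\infty$. The resulting inequality says that Lemma 4.2 applies to the functions
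$$\theta_y(f)=I_f(y)-I_f(x)-\langle x^*,y-x\rangle,\qquad y\in X.$$
Hence $x^*\in\partial^{\rm Fen}I_f(x)$ for some $f\in\mathcal K$. Testing with $y=x+\mathbf 1_A(w-x)$, for $A\in\mathcal T$ and $w\in\mathbf Q^n$, gives the pointwise inclusion. ■

**Proof of Theorem 4.1.** If $x_j^*\in\hat\partial_{\varepsilon_j}F(x_j)$ with $\varepsilon_j>0$ and $x_j$ close to $x$, then (1) yields (8) with $2\varepsilon_j$ in place of $\varepsilon_j$. ■

As a consequence, $\partial_LF$ has a pseudomonotonicity property, whatever the function $F\in\mathcal D_p$.

**Corollary 4.1** *Let $F\in\mathcal D_p$. If $z_k\to x$ weakly and $z_k^*\in\partial_LF(z_k)$, then*
$$\liminf_k\,\langle z_k^*,z_k-x\rangle\ge0.$$

**Proof.** Let $\mathcal K$ dominate $F$ on a ball containing all $z_k$ in its interior. Theorem 4.1 gives $f_k\in\mathcal K$ with $z_k^*\in\partial^{\rm Fen}I_{f_k}(z_k)$. Pass to a subsequence realizing the lower limit, along which $f_k\to f$ in the $p$-topology and $I_f(z_k)$ converges.

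By the Dunford–Pettis theorem, $(z_j)$ is uniformly integrable. So (5) shows that $\eta_k:=\sup_j|I_{f_k}(z_j)-I_f(z_j)|$ tends to $0$. In the inequality
$$\langle z_k^*,z_j-z_k\rangle\le I_f(z_j)-I_f(z_k)+2\eta_k,$$
let first $j\to\infty$ and then $k\to\infty$. ■

## 5 Coincidence of the limiting subdifferential and the approximate subdifferential

We can now state the main result.

**Theorem 5.1** *For $F\in\mathcal D$, the following assertions are equivalent:*

*(a) $\partial_LF(x)=\partial_AF(x)$ for all $x\in X$;*

*(b) $\nabla F(x)\in\partial_LF(x)$ for all $x$ outside a Haar null set;*

*(c) $\partial_CF(x)$ is the weak-star closed convex hull of $\partial_LF(x)$ for all $x\in X$;*

*(d) $0\in\partial_LF(x)+\partial g(x)$ whenever $g$ is convex and continuous and $F+g$ has a local minimum at $x$;*

*(e) $F$ is weakly sequentially lsc.*

*If $F$ only belongs to $\mathcal D_p$, each of (a)–(d) still implies (e).*

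**Proof.** The implications (a)⇒(b)⇒(c) and (a)⇒(d) follow from (F1)–(F3).

We claim that each of (c) and (d) implies a mean value property: for $a\ne b$ and $\eta>0$, there are $z\in[a,b]$ and $z^*\in\partial_LF(z)$ with
$$\langle z^*,b-a\rangle\ge F(b)-F(a)-\eta.\tag{9}$$
Under (c), this follows from Lebourg's theorem [4, Theorem 2.3.7]. Under (d), choose $\ell\in X^*$ with $\langle\ell,b-a\rangle=F(b)-F(a)$. The function $F-\ell$ attains its minimum over $[a,b]$ at some $z\neq b$. For large $K$, this point locally minimizes $F-\ell+Kd(\cdot,[a,b])$. So (d) gives $z^*\in\partial_LF(z)$ with $\langle\ell-z^*,b-z\rangle\le0$, and (9) follows.

Next we show that (9) implies (e) for $F\in\mathcal D_p$. Suppose that $x_k\to x$ weakly and $F(x_k)\le F(x)-3c$ with $c>0$. Since $F$ is Lipschitz on bounded sets, there is $\sigma\in\,]0,1[$ such that $b_k:=x+\sigma(x_k-x)$ satisfies $F(b_k)\ge F(x)-c$ for all $k$. Apply (9) with $a=x_k$, $b=b_k$ and $\eta=c$. We get points $z_k=x+s_k(x_k-x)$ with $s_k\in[\sigma,1]$, and $z_k^*\in\partial_LF(z_k)$, such that
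$$(1-\sigma)\langle z_k^*,x_k-x\rangle\le-c.$$
Then $z_k\to x$ weakly and $\langle z_k^*,z_k-x\rangle\le-\sigma c$. This contradicts Corollary 4.1.

Finally, (e)⇒(a) results from Lemma 5.1 and Proposition 5.1 below. ■

On $L^1$, weakly convergent bounded nets can concentrate, whereas weakly convergent sequences cannot. Compactness for $q$ removes this difficulty.

**Lemma 5.1** *If $F\in\mathcal D$ is weakly sequentially lsc, then its restriction to each $B_r$ is lsc for the weak topology.*

**Proof.** Let $x$ lie in the weak closure of $S=\{y\in B_r:F(y)\le c\}$. Let a $q$-precompact set $\mathcal K$ dominate $F$ on $B_{r+1}$, and fix $\eta>0$.

Using (4) and a finite net in $\mathcal K$, cover $B_r$ by finitely many sets on each of which every $I_f$, $f\in\mathcal K$, oscillates by at most $\eta$. For one of these sets, say $C$, the point $x$ is in the weak closure of $S\cap C$. By Mazur's theorem, some convex combination $x'=\sum_{i=0}^m\alpha_iy_i$ of points of $S\cap C$ satisfies $\|x'-x\|\le\eta$.

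A corresponding mixing sequence $(z_k)$ converges weakly to $x'$ and lies eventually in $B_{r+1}$. Therefore
$$F(x')\le\liminf_kF(z_k)\le F(y_0)+\sup_{f\in\mathcal K}\Big[\sum_i\alpha_iI_f(y_i)-I_f(y_0)\Big]\le c+\eta.$$
Letting $\eta\to0$ gives $F(x)\le c$. ■

The next proposition uses the customary scheme of penalization and Ekeland's principle (compare [11, 17]). Weak lower semicontinuity allows a smooth penalty of finite rank.

**Proposition 5.1** *Let $E$ be a separable Banach space. If $F$ is Lipschitz and weakly lsc on some closed ball of positive radius centered at $x\in E$, then $\partial_LF(x)=\partial_AF(x)$.*

**Proof.** Let $x^*\in\partial_AF(x)$. Fix a finite dimensional subspace $L$ and a small $\varepsilon>0$, and take $z,\rho$ as in (2). For a finite set $\Lambda\subset E^*$ put $Q_\Lambda(w)=\sum_{e^*\in\Lambda}\langle e^*,w\rangle^2$. On $\{\|y-z\|\le\rho\}\times\{h\in L:\|h\|\le\rho\}$ define
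$$\Psi_\Lambda(y,h)=F(y)-\langle x^*,h\rangle+\varepsilon\|h\|+Q_\Lambda(y-z-h).$$

We claim that $\inf\Psi_\Lambda>F(z)-\varepsilon\rho/2$ for some $\Lambda$. Otherwise there is a net $(y_\Lambda,h_\Lambda)$, directed by inclusion, with $\Psi_\Lambda(y_\Lambda,h_\Lambda)\le F(z)-\varepsilon\rho/4$. The numbers $Q_\Lambda(y_\Lambda-z-h_\Lambda)$ are bounded, and any given multiple of any $e^*$ eventually belongs to $\Lambda$. Hence $y_\Lambda-z-h_\Lambda\to0$ weakly. Along a subnet, $h_\Lambda\to h$ and $y_\Lambda\to z+h$ weakly. Weak lower semicontinuity then gives
$$F(z+h)-\langle x^*,h\rangle+\varepsilon\|h\|\le F(z)-\varepsilon\rho/4,$$
contrary to (2).

Fix such a $\Lambda$. Since $\Psi_\Lambda(z,0)=F(z)$, Ekeland's principle provides $(y,h)$ with $\|y-z\|+\|h\|\le\rho/2$ which minimizes
$$(y',h')\mapsto\Psi_\Lambda(y',h')+\varepsilon\|y'-y\|+\varepsilon\|h'-h\|.$$
Put $y^*=-Q_\Lambda'(y-z-h)$. Varying $y'$ gives $y^*\in\hat\partial_\varepsilon F(y)$, and varying $h'$ gives $\|(y^*-x^*)|_L\|\le2\varepsilon$. Moreover $\|y-x\|\le2\varepsilon$.

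Apply this with $\varepsilon_k\downarrow0$ and increasing subspaces $L_k$ with dense union. The resulting sequence $(y_k^*)$ is bounded, so it converges weak-star to $x^*$. Thus $x^*\in\partial_LF(x)$. ■

By (F1) and (F2), coincidence outside a Haar null set implies (b). For $F\in\mathcal D$ it therefore implies coincidence everywhere. Theorem 5.1 also shows that, on the weakly sequentially lsc members of $\mathcal D$, the limiting subdifferential is nonempty and obeys the sum rule.

We turn to the two-sided result. It extends the classical fact that a Fréchet differentiable integral functional on $L^1$ is affine; see [24] for related degeneracy results on integral operators.

**Theorem 5.2** *For $F\in\mathcal D$, the following assertions are equivalent:*

*(a) $F$ is Fréchet differentiable outside a Haar null set;*

*(b) $F$ is weakly sequentially continuous;*

*(c) for each $r$ there is a norm compact set $\Pi\subset L^\infty(T,\mathbf R^n)$ such that*
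$$F(y)-F(z)\le\max_{x^*\in\Pi}\langle x^*,y-z\rangle\qquad\forall y,z\in B_r.$$

**Proof.** (a)⇒(b). Both $F$ and $-F$ satisfy assertion (b) of Theorem 5.1.

(b)⇒(c). Let $\mathcal K$ be convex, $p$-compact and $q$-precompact, and let it dominate $F$ on $B_{r+1}$. The linear integrands in $\mathcal K$ form a convex, norm compact subset $\Pi$ of $L^\infty$.

Let $F$ be Gâteaux differentiable at $x$, where $\|x\|<r+1$. Fix points $y_i,y_i'$ and convex weights $\alpha_i$. For small $s>0$, apply (1) to mixing sequences for $(x,(y_i))$ and $(x,(y_i'))$, with weights $(1-s,(s\alpha_i))$. Weak sequential continuity gives
$$F\Big(x+s\sum\alpha_i(y_i-x)\Big)-F\Big(x+s\sum\alpha_i(y_i'-x)\Big)\le s\max_{f\in\mathcal K}\sum\alpha_i[I_f(y_i)-I_f(y_i')].$$
Divide by $s$ and let $s\downarrow0$. By Lemma 4.2, there is $f\in\mathcal K$ such that
$$\langle\nabla F(x),y-y'\rangle\le I_f(y)-I_f(y')\qquad\forall y,y'\in X.$$
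Hence $I_f=\nabla F(x)$, so that $\nabla F(x)\in\Pi$. By (F2), $\partial_CF\subset\Pi$ on $B_r$, and Lebourg's theorem gives (c).

(c)⇒(a). Let $F$ be Gâteaux differentiable at $x$, and take $r>\|x\|$. The ball $B_1$ is totally bounded for the seminorm $h\mapsto\max_{x^*\in\Pi}|\langle x^*,h\rangle|$. For small $s$, the quotients $h\mapsto s^{-1}[F(x+sh)-F(x)]$ are $1$-Lipschitz on $B_1$ for this seminorm. Their pointwise convergence is therefore uniform, so $F$ is Fréchet differentiable at $x$. Conclude with (F2). ■

In the three examples below, $T=[0,1]$, $n=1$, and $(r_k)$ is the Rademacher sequence, which converges weakly to $0$.

*Does coincidence on a dense set suffice, as it does for integral functionals?* It does not.

**Example 5.1** Let $O\subset\mathbf R$ be open and dense, with Lebesgue measure less than $1/2$. Put $\psi(s)=\int_0^s(2\mathbf 1_O-1)$ and $F(x)=\psi(\|x\|)$. Then $F\in\mathcal D$. On the open dense set $\{x:\|x\|\in O\}$, the function $F$ is locally the norm plus a constant, so $\partial_LF=\partial_AF$ there. By (F3), $\partial_LF$ is nonempty everywhere. However $F(r_k)=\psi(1)<0=F(0)$.

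*Can the compactness assumptions be dropped?* Each implication between (a) and (e) in Theorem 5.1 can then fail.

**Example 5.2** Let $F(x)=-\max\{1/2,\ \sup_k\langle r_k,x\rangle\}$. It is dominated by the zero integrand together with the integrands $-r_k(t)u$. Since $\langle r_k,x\rangle\to0$, near each point $F$ depends on finitely many linear functionals. Proposition 5.1 gives $\partial_LF=\partial_AF$ everywhere. Yet $F(r_k)=-1<F(0)$.

**Example 5.3** Let $F(x)=-\max_{s\in[0,1]}\int_0^sx\,dt$. It is dominated by the integrands $-\mathbf 1_{[0,s]}(t)u$, so $F\in\mathcal D_p$. It is weakly sequentially continuous, because primitives of a weakly convergent sequence converge uniformly. We show that $\partial_LF$ is everywhere empty.

Let $s_0$ be a maximizer for $x$ and let $\delta>0$. Choose an interval $[m-\tau,m+\tau]\subset[0,1]$, not containing $s_0$, with $\int_0^mx\,dt\ge-F(x)-\delta^2$. Put
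$$h=(\delta/\tau)\,(\mathbf 1_{[m-\tau,m]}-\mathbf 1_{[m,m+\tau]}).$$
Then $\|h\|=2\delta$, $F(x+h)\le F(x)-\delta+\delta^2$ and $F(x-h)\le F(x)$. Adding these inequalities and letting $\delta\to0$ shows that $\hat\partial_\varepsilon F(x)=\emptyset$ for $\varepsilon<1/4$.

## 6 Application to law invariant functions

Write $y\sim z$ when $y$ and $z$ have the same law. A function $F$ is *law invariant* if $y\sim z$ implies $F(y)=F(z)$. The *convex order* $x\preceq y$ means that $I_\varphi(x)\le I_\varphi(y)$ for all convex Lipschitz $\varphi:\mathbf R^n\to\mathbf R$. The letter $P$ stands for the conditional expectation with respect to a finite partition of $T$. By separability, there is a refining sequence of such partitions with $P_kx\to x$ for all $x\in X$.

Let $\mathcal A_\gamma$ be the set of integrands of $\mathcal L_\gamma$ which do not depend on $t$. It is convex, and $p$-compact by Ascoli's theorem. We have
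$$W(y,z):=\inf_{y'\sim y}\|y'-z\|=\max_{\phi\in\mathcal A_1}[I_\phi(y)-I_\phi(z)].\tag{10}$$
Indeed, if $z$ is simple, every coupling of the two laws can be realized on the atomless level sets of $z$. By approximation, $W$ is the Kantorovich distance between the laws for all $y,z$. So (10) is the Kantorovich–Rubinstein formula [25].

**Theorem 6.1** *Let $F:X\to\mathbf R\cup\{+\infty\}$ be proper, lsc and law invariant. For every $x^*\in\partial_LF(x)$, there is a convex Lipschitz function $\varphi$ on $\mathbf R^n$ such that*
$$x^*(t)\in\partial\varphi(x(t))\quad\text{for a.e. }t\in T.\tag{11}$$
*Further, the following assertions are equivalent:*

*(a) $\partial_LF(x)=\partial_GF(x)$ for all $x\in\operatorname{Dom}F$;*

*(b) for all $x\in\operatorname{Dom}F$, every $x^*\in\partial_GF(x)$ has a representation (11);*

*(c) $F(Px)\le F(x)$ for all $x$ and all $P$;*

*(d) $F$ is nondecreasing for the convex order;*

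*(e) $F$ is weakly sequentially lsc.*

*When they hold, $F$ is weakly lsc.*

The relations between (c), (d) and (e) are essentially known; see [1, 21] and [19, Proposition 3] for $n=1$. We include the short arguments. The new part is (11) and the equivalence with (a) and (b).

**Proof.** *Proof of (11).* Let $x_j\to x$, and let $x_j^*\in\hat\partial_{\varepsilon_j}F(x_j)$ converge weak-star to $x^*$, where $0<\varepsilon_j\le1$ and $\varepsilon_j\to0$. Put $\gamma=\sup_j\|x_j^*\|$. By law invariance,
$$\langle x_j^*,w-x_j\rangle\le2\varepsilon_j\|w-x_j\|\quad\text{for all }w\sim x_j\text{ close to }x_j.$$
Given $z$ close to $x_j$, choose $w\sim x_j$ with $\|w-z\|\le W(z,x_j)+\varepsilon_j\|z-x_j\|$. Then $\|w-x_j\|\le3\|z-x_j\|$, and hence
$$\langle x_j^*,z-x_j\rangle\le\gamma W(z,x_j)+(6+\gamma)\varepsilon_j\|z-x_j\|.$$
By (10), Lemma 4.3 applies with $\mathcal K=\mathcal A_\gamma$. It gives $\phi\in\mathcal A_\gamma$ with $x^*(t)\in\partial^{\rm Fen}\phi(x(t))$ a.e. The convex envelope $\varphi$ of $\phi$ is then finite and $\gamma$-Lipschitz, and it satisfies (11). In particular (a)⇒(b).

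(b)⇒(c). By Jensen's inequality, (b) gives
$$\langle y^*,Py-y\rangle\le0\quad\text{whenever }y^*\in\partial_GF(y).\tag{12}$$
Suppose that $F(x)<F(Px)$, and put $h=Px-x$. Lower semicontinuity provides $\sigma\in\,]0,1[$, $c>0$, $\delta>0$ and $m\in\mathbf R$ with two properties:

- $F>F(x)+c$ on the closed $\delta$-ball around $b:=x+\sigma h$;
- $F\ge m$ on the closed $\delta$-neighborhood $N$ of $[x,b]$.

Choose $K$ with $K\delta>F(x)+c-m$, and consider the convex $K$-Lipschitz function
$$g(y)=\min_{0\le s\le\sigma}\{K\|y-x-sh\|-cs\}.$$
Let $\varepsilon>0$. Since $g(x)\le0$, Ekeland's principle gives $y\in N$ which satisfies $F(y)+g(y)\le F(x)$ and minimizes $F+g+\varepsilon\|\cdot-y\|$ over $N$. Let $s$ realize $g(y)$, and put $w=y-x-sh$. Then
$$F(y)+K\|w\|\le F(x)+c.$$
Hence $\|w\|<\delta$, so $y$ is interior to $N$, and $s<\sigma$. By (F4), there are $y^*\in\partial_GF(y)$ and $g^*\in\partial g(y)$ with $\|y^*+g^*\|\le\varepsilon$.

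For small $\tau>0$ we have $g(y+\tau h)\le g(y)-c\tau$. We also have $g(y-w)\le g(y)-K\|w\|$. Therefore
$$\langle g^*,h\rangle\le-c,\qquad\langle g^*,w\rangle\ge K\|w\|\ge\langle g^*,Pw\rangle.$$
Since $Py-y=(1-s)h+Pw-w$, it follows that $\langle g^*,Py-y\rangle\le-(1-\sigma)c$. Adding (12), we obtain
$$(1-\sigma)c\le\varepsilon\|Py-y\|\le\varepsilon(\|h\|+2\delta),$$
which is false for small $\varepsilon$.

(c)⇒(e). If a net $y_\alpha$ converges weakly to $y$, then $P_ky_\alpha\to P_ky$ in norm. So
$$\liminf_\alpha F(y_\alpha)\ge\liminf_\alpha F(P_ky_\alpha)\ge F(P_ky).$$
Letting $k\to\infty$ shows that $F$ is weakly lsc.

(c)⇒(a). The contraction $(y,r)\mapsto(Py,r)$ maps $\operatorname{epi}F$ into itself. Hence the distance $D$ to $\operatorname{epi}F$ satisfies $D(Py,r)\le D(y,r)$. The preceding argument shows that $D$ is weakly lsc on $X\times\mathbf R$. Proposition 5.1 gives $\partial_LD=\partial_AD$, and (3) yields (a).

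(e)⇒(d). Let $x\preceq y$. Strassen's theorem [20] provides a Markov kernel $\kappa$ which carries the law of $x$ to that of $y$ and for which $\kappa(u,\cdot)$ has barycenter $u$. On each cell $A$ of the $k$th partition, let $y_k$ have conditional law $\mu(A)^{-1}\int_A\kappa(x(t),\cdot)\,d\mu$. Then $y_k\sim y$ and $P_ky_k=P_kx$. The sequence $(y_k)$ is uniformly integrable, so it converges weakly to $x$. Thus $F(x)\le F(y)$.

(d)⇒(c). By Jensen's inequality, $Px\preceq x$. ■

Taking for $F$ an indicator function, we get the following statement on normal cones.

**Corollary 6.1** *The limiting normal cone and the $G$-normal cone of a nonempty closed law invariant set $S\subset X$ agree at every point of $S$ if and only if $S$ is weakly closed.*

For example, when $n=1$ and $0<\alpha<1$, the two cones differ at some point of the chance constraint $\{x:\mu(x\le0)\ge\alpha\}$. Indeed, this set is not stable under taking expectations.

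**Remark 6.1** If $F$ is law invariant and Lipschitz on bounded sets, then $F\in\mathcal D_p$ by (10). Theorem 6.1 then shows that all five assertions of Theorem 5.1 are equivalent for $F$, and that they mean monotonicity for the convex order. In particular, if such an $F$ is Fréchet differentiable outside a Haar null set, then both $F$ and $-F$ are monotone, and $F(x)$ depends only on $\int_Tx\,d\mu$.

## 7 Application to double integrals

For double integrals, a dense set is again enough. We keep the assumptions and the notation of Example 3.3. The equivalence of (c) and (d) below is due, on Euclidean domains, to Elbau [5, Theorem 11].

**Theorem 7.1** *For all $x\in X$ one has $\partial_LJ(x)\subset\partial^{\rm Fen}I_{2f_x}(x)$. Further, the following assertions are equivalent:*

*(a) $\partial_LJ$ is nonempty on a dense subset of $X$;*

*(b) $\partial_LJ(x)=\partial_AJ(x)$ for all $x\in X$;*

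*(c) for each $x\in X$, the function $f_x(s,\cdot)$ is convex for a.e. $s\in T$;*

*(d) $J$ is weakly sequentially lsc.*

**Proof.** By (6), on the $\delta$-ball around $x$ the functional $J$ is dominated by the $p$-closed convex hull of the integrands $f_y+f_z$ with $y,z$ in that ball. This hull is $p$-compact, and by (7) its members satisfy $|f-2f_x|\le4\gamma\delta$. Apply Theorem 4.1 and let $\delta\to0$ to obtain the inclusion.

(a)⇒(c). By (F3), $\partial_LJ$ is nonempty everywhere. Fix $x\in X$, $w\in\mathbf Q^n$ and an integer $N$. Divide $T$ into $N$ sets of measure $1/N$. For each of these sets $A$, put $z=x+\mathbf 1_A(w-x)$.

The inclusion just proved shows that, for a.e. $s\in A$, the function $f_z(s,\cdot)$ has a Fenchel subgradient at $w$, necessarily of norm at most $\gamma$. By (7),
$$|f_z(s,u)-f_x(s,u)|\le2\gamma|u|/N.$$
Letting $N\to\infty$ and taking cluster points, we see that $f_x(s,\cdot)$ has a Fenchel subgradient at $w$ for a.e. $s$. A continuous function with this property at all rational points is convex [13, Proposition 4.2].

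(c)⇒(d). Let $x_k\to x$ weakly. Along a subsequence realizing $\liminf J(x_k)$, we may assume that $f_{x_k}$ converges in the $p$-topology to an integrand $f$, which is convex. By (5), (6) and uniform integrability,
$$J(x_k)-J(x)=I_{f+f_x}(x_k)-I_{f+f_x}(x)+o(1).$$
The functional $I_{f+f_x}$ is convex and continuous, so the lower limit is nonnegative.

Finally, (d)⇒(b) is given by Theorem 5.1, and (b)⇒(a) by (F1). ■

The choice $h(s,t,u,v)=\frac12[f(s,u)+f(t,v)]$ recovers, for a probability measure, the coincidence theorem of Jourani and Thibault [13, Theorem 4.4].
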